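\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\vertk}{\stackrel{\mathcal{D}}{\longrightarrow}}

\title{The limit law of the largest geodesic interpoint distance\\ on an ellipsoid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $M_n$ be the largest geodesic distance among $n$ independent random points with a continuous positive density on the surface of a nonspherical ellipsoid in $\R^d$, $d\ge3$. Let $D$ be the geodesic diameter, and let $k$ and $\ell$ be the multiplicities of the largest and the smallest semi-axis. We prove that $n^{2/\alpha}(D-M_n)$ has a Weibull limit, where $\alpha=d-(k+1)/2$ if $\ell=1$ and $\alpha=d+(\ell-k-1)/2$ if $\ell\ge2$. This includes the ellipsoids with a single diametral pair. The constant of the limit law and the limiting position of the farthest pair are given explicitly. In $\R^3$ the normalizations are $n^{4/3}$, $n$ and $n^{2/3}$ for oblate, triaxial and prolate ellipsoids. We also show that, for bounded densities, no smooth Riemannian metric on the two-sphere yields a faster rate than the oblate ellipsoid.
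\end{abstract}

\section{Introduction and statement of the main results}\label{secintro}

Let $X_1,X_2,\ldots$ be independent and identically distributed random points on a compact connected Riemannian manifold with geodesic distance $\varrho$ and diameter $D$, and put
\[
M_n=\max_{1\le i<j\le n}\varrho(X_i,X_j).
\]
If the points have a positive density, then $M_n\uparrow D$ almost surely. We are interested in the order and the limit distribution of $D-M_n$.

For the Euclidean distance between uniform points in a solid ellipsoid, the corresponding question has been answered. Mayer and Molchanov \cite{mm07} obtained a Weibull law for the ball. Schrempp \cite{sc16,sc19} dealt with a unique major axis, where the limit is a functional of two Poisson processes located at the poles. Henze \cite{he26} and Henze and Jammalamadaka \cite{hj26} found Weibull laws when the largest semi-axis has multiplicity $k\ge2$. Their Poisson approximation rests on the fact that the diametral pairs then form a manifold of positive dimension. In all these results the rate depends only on $d$ and $k$.

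This paper asks what happens if the points lie on the surface of the ellipsoid and distances are measured along that surface, as they are on the Earth. On a round sphere nothing new arises, since the geodesic distance is a function of the Euclidean one, and there is a Weibull limit with normalization $n^{2/(d-1)}$; see \cite{mm07} and Cai, Fan and Jiang \cite{cfj13}. We know of no result for any other ellipsoid in $\R^d$, $d\ge3$.

The answer differs from the Euclidean one in three respects. The rate depends on the multiplicity of the \emph{smallest} semi-axis as well. An ellipsoid with pairwise different semi-axes has a continuum of diametral pairs, although it has no continuous symmetry. Finally, the limit is always a Weibull law, even if there is only one diametral pair.

To state the result, let $d\ge3$ and
\[
S=\Bigl\{x\in\R^d:\sum_{i=1}^d\frac{x_i^2}{a_i^2}=1\Bigr\},\qquad a=a_1\ge\cdots\ge a_d=c>0,\qquad a>c.
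\]
Suppose that exactly $k$ semi-axes equal $a$ and exactly $\ell$ equal $c$, and put $m=d-k-\ell$. The ellipse $t\mapsto(a\cos t,c\sin t)$ has speed and half perimeter
\[
s(t)=\sqrt{a^2\sin^2t+c^2\cos^2t},\qquad D=\int_0^\pi s(t)\,\D t.
\]
Define $\varphi_0\in[0,\pi/2]$ by $s(\varphi_0)=a_{d-1}$, so that $\varphi_0=0$ if and only if $\ell\ge2$. Let
\[
p(e,\varphi)=(a\cos\varphi\;e,0,\ldots,0,c\sin\varphi),\qquad
\mathcal B=\{p(e,\varphi):e\in\Sp^{k-1},\ |\varphi|\le\varphi_0\}.
\]
For $c\le b\le a$, put
\[
J(b)=\int_0^\pi\frac{\D t}{b+s(t)},\qquad
\mu(b)=\frac{\sqrt{(a^2-b^2)(b^2-c^2)}}{b},\qquad
\kappa=\frac{a^2-c^2}{2c^2}\,J(c),
\]
and let
\[
g(\varphi)=\bigl(2\pi a^2(a^2-c^2)J(a)\cos^4\varphi\bigr)^{(k-1)/2}
\prod_{j=k+1}^{d-\ell}\frac{2\pi\,(a_j^2-s(\varphi)^2)}{\mu(a_j)}.
\]
We write $\sigma_j$ for surface measure on the unit sphere $\Sp^j$, with $\sigma_0$ the counting measure. A finite measure $\nu$ on $\mathcal B$ is defined as follows. If $\ell=1$, it is the image of
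\[
2\,g(\varphi)\,s(\varphi)\,\D\varphi\,\sigma_{k-1}(\D e),\qquad|\varphi|\le\varphi_0,
\]
under $(e,\varphi)\mapsto p(e,\varphi)$. If $\ell\ge2$, it is the image of
\[
\sqrt2\,(\ell-1)!\;\sigma_{\ell-1}(\Sp^{\ell-1})\,(\pi/\kappa)^{\ell/2}\,g(0)\,\sigma_{k-1}(\D e)
\]
under $e\mapsto p(e,0)$. Finally, let $Z_n=X_i$, where $i<j$ are the almost surely unique indices with $\varrho(X_i,X_j)=M_n$.

\begin{theorem}\label{thm:main}
The geodesic diameter of $S$ is $D$, and it is attained exactly by the pairs $(x,-x)$ with $x\in\mathcal B$. Let $X_1$ have a continuous, strictly positive density $f$ with respect to surface measure on $S$, and put
\[
\alpha=\begin{cases}d-\dfrac{k+1}{2},&\ell=1,\\[2mm] d+\dfrac{\ell-k-1}{2},&\ell\ge2,\end{cases}
\qquad
K=\frac1{\Gamma(\alpha+1)}\int f(x)f(-x)\,\nu(\D x).
\]
Then
\[
\bigl(n^{2/\alpha}(D-M_n),\,Z_n\bigr)\vertk(T,Z),
\]
where $T$ and $Z$ are independent,
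\[
\PP(T\le t)=1-\exp\Bigl(-\frac K2\,t^\alpha\Bigr),\qquad t\ge0,
\]
and the distribution of $Z$ is proportional to $f(x)f(-x)\,\nu(\D x)$.
\end{theorem}

For an oblate ellipsoid in $\R^3$ ($k=2$, $\ell=1$) the normalization is $n^{4/3}$, against $n$ for the sphere. Thus any flattening of the sphere speeds up the convergence. By our second result, no other smooth shape does better. Here and below,
\[
F_\varepsilon(x)=\{y:\varrho(x,y)\ge D-\varepsilon\}.
\]

\begin{theorem}\label{thm:opt}
Let $\mathcal M$ be a smooth Riemannian surface homeomorphic to $\Sp^2$, with diameter $D$. There is a constant $C=C(\mathcal M)$ such that, for all $x\in\mathcal M$ and $\varepsilon>0$, the set $F_\varepsilon(x)$ has diameter at most $C\sqrt\varepsilon$ and area at most $C\varepsilon^{3/2}$. Consequently, if $X_1$ has a bounded density $f$ on $\mathcal M$, then
\[
\PP\bigl(n^{4/3}(D-M_n)\le t\bigr)\le C\,\|f\|_\infty\,t^{3/2},\qquad n\ge2,\ t>0.
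\]
\end{theorem}

It is known that $F_0(x)$ has at most one point on such a surface; see Itoh, V\^{\i}lcu and Zamfirescu \cite{ivz} and the references given there. Theorem~\ref{thm:opt} is a quantitative version of this fact with the best possible exponents.

The proof of Theorem~\ref{thm:main} follows the scheme of \cite{he26,hj26}: local expansion, localization, two-point tail and Chen--Stein approximation. The new difficulty is that $\varrho$ has no closed form and is not differentiable at any diametral pair. The cut loci of ellipsoids have been described by Itoh and Kiyohara \cite{ik04,ik10}, and we claim no novelty for the value of $D$. From the theory of geodesics on ellipsoids we only use the classical theorem on umbilics, which is recalled in Subsection~\ref{subseclocal}. Theorem~\ref{thm:opt} is proved in Section~\ref{secopt}.

\section{Proof of the limit law}\label{secmain}

In what follows, $A=\operatorname{diag}(a_1,\ldots,a_d)$, so that $S=A\,\Sp^{d-1}$, and $\mathbf e_1,\ldots,\mathbf e_d$ is the standard basis. Orthogonal maps of the first $k$ or of the last $\ell$ coordinates are isometries of $S$. The letter $C$ stands for positive constants that depend only on the manifold and, in probabilistic estimates, on $f$.

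\subsection{Shortest paths and local coordinates}\label{subseclocal}

The following fact goes back to Jacobi; see \cite[Section~3.5]{kl82}, \cite{ik04} or \cite[Section~6]{ka25}.

\begin{quote}
(U) On the ellipsoid in $\R^3$ with semi-axes $a>b>c$, let $x=(a\cos\varphi,0,c\sin\varphi)$ with $s(\varphi)=b$, that is, let $x$ be an umbilic. Then $x$ and $-x$ have geodesic distance $D$, and every geodesic of length $D$ that starts at $x$ ends at $-x$.
\end{quote}

We apply (U) to an auxiliary ellipsoid, chosen so that a given point of $S$ becomes an umbilic.

\begin{lemma}[Shortest paths]\label{lempaths}
Let $p=p(e,\varphi)$ with $e\in\Sp^{k-1}$ and $|\varphi|\le\pi/2$.
\begin{enumerate}
\item[(a)] If $\varphi=0$, then $\varrho(p,-p)=D$, and the shortest paths from $p$ to $-p$ are the curves $(a\cos t\;e,0,c\sin t\;h)\in\R^k\times\R^m\times\R^\ell$, $0\le t\le\pi$, with $h\in\Sp^{\ell-1}$.
\item[(b)] If $\ell=1$ and $|\varphi|<\varphi_0$, then $\varrho(p,-p)=D$, and the shortest paths are the two halves of the ellipse $t\mapsto p(e,t)$.
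\item[(c)] If $\ell=1$ and $|\varphi|>\varphi_0$, then $\varrho(p,-p)<D$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may take $e=\mathbf e_1$. The curves listed in (a) and (b) have length $D$. Let $A\xi(t)$, with $\xi(t)\in\Sp^{d-1}$, be a shortest path from $p$ to $-p$.

(a) Write $\xi=(\xi_1,\hat\xi)$. Then
\[
\|A\dot\xi\|^2\ge a^2\dot\xi_1^2+c^2\Bigl\|\frac{\D\hat\xi}{\D t}\Bigr\|^2\ge a^2\dot\xi_1^2+c^2\Bigl(\frac{\D\|\hat\xi\|}{\D t}\Bigr)^2 .
\]
The plane curve $(a\xi_1,c\|\hat\xi\|)$ covers half of the ellipse with semi-axes $a,c$. Hence the path has length $D$, and both inequalities are equalities. The first equality gives $\xi_i\equiv0$ for $1<i\le d-\ell$. The second shows that $\hat\xi/\|\hat\xi\|$ is constant between the endpoints.

(b) By (a) we may assume $\varphi\ne0$. Then $b=s(\varphi)$ satisfies $c<b<a_{d-1}$. Writing $\xi=(\xi_1,\hat\xi,\xi_d)$, we have almost everywhere
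\[
\|A\dot\xi\|^2\ge a^2\dot\xi_1^2+b^2\Bigl(\frac{\D\|\hat\xi\|}{\D t}\Bigr)^2+c^2\dot\xi_d^2+(a_{d-1}^2-b^2)\Bigl\|\frac{\D\hat\xi}{\D t}\Bigr\|^2 .
\]
The curve $(a\xi_1,b\|\hat\xi\|,c\xi_d)$ joins opposite umbilics of the ellipsoid with semi-axes $a,b,c$, so its length is at least $D$ by (U). Hence the path has length $D$, and $\hat\xi\equiv0$.

(c) Here $a_{d-1}<a$. If $|\varphi|=\pi/2$, use the ellipse with semi-axes $a_{d-1}$ and $c$. Otherwise $a_{d-1}<b=s(\varphi)<a$. Choose a geodesic as in (U) whose second coordinate is not constant, and multiply this coordinate by $a_{d-1}/b$. Placed in the coordinates $1,d-1,d$, the new curve joins $p$ to $-p$ on $S$ and is shorter than $D$.
\end{proof}

Let $S_0=\{p(e,\varphi):e\in\Sp^{k-1},|\varphi|\le\pi/2\}$ if $\ell=1$, and $S_0=\{p(e,0):e\in\Sp^{k-1}\}$ if $\ell\ge2$. In both cases $S_0$ is the section of $S$ by a coordinate subspace. We call $p=p(e,\varphi)\in S_0$ \emph{regular} if $\ell\ge2$ or $|\varphi|<\varphi_0$. At a regular point there is an orthogonal decomposition
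\[
T_pS=T_{-p}S=V\oplus\R^m\oplus U .
\]
Here $V$ is the orthogonal complement of $e$ in $\R^k$, and $\R^m$ is spanned by $\mathbf e_{k+1},\ldots,\mathbf e_{d-\ell}$. The space $U$ is spanned by the last $\ell$ basis vectors if $\ell\ge2$. If $\ell=1$, it is spanned by the unit vector $\partial_\varphi p/s(\varphi)$, and we identify it with $\R$. By Lemma~\ref{lempaths}, the shortest paths $\gamma_h$ from $p$ to $-p$ are indexed by the unit vectors $h\in U$. The path $\gamma_h$ has initial direction $h$ and final direction $-h$.

A pair $(x,y)$, with $x$ near the regular part of $S_0$ and $y$ near $-x$, is represented as
\begin{equation}\label{coord}
x=\exp_p(w+u),\qquad y=\exp_{-p}(v+\tilde w+z-u),
\end{equation}
where $p\in S_0$, $v\in V$, $w,\tilde w\in\R^m$ and $u,z\in U$, with $u=0$ if $\ell=1$. Thus $(p,w,u)$ are Fermi coordinates of $x$ with respect to $S_0$, and $y$ is given in shifted normal coordinates at $-p$. We put
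\[
\delta=\|v\|+\|w\|+\|\tilde w\|+\|u\|+\|z\|.
\]

\subsection{Local expansion}\label{subsecexp}

Consider the closed geodesic $\gamma(t)=p(\mathbf e_1,t)$. A prime will denote the derivative $s^{-1}\D/\D t$ with respect to arc length. The vectors $\mathbf e_2,\ldots,\mathbf e_{d-1}$ form a parallel normal frame along $\gamma$. The second fundamental form of $S$ at $x$ is $\langle A^{-2}\cdot,\cdot\rangle/\|A^{-2}x\|$, and $\|A^{-2}\gamma\|=s/(ac)$. In the frame $\gamma',\mathbf e_2,\ldots,\mathbf e_{d-1}$ it is therefore diagonal, with entries $ac/s^3$ and $ac/(a_i^2s)$. By the Gauss equation, the $i$th component of a normal Jacobi field solves
\begin{equation}\label{jacobi}
Y''+\frac{a^2c^2}{b^2s^4}\,Y=0
\end{equation}
with $b=a_i$. Put
\[
P_b(t)=b^2-s(t)^2,\qquad\chi(b)=\mu(b)J(b).
\]
The number $\chi(b)$ measures the instability of the ellipse through the umbilics, a phenomenon found by Hart; see \cite[Section~6]{ka25}. For $s(\varphi)<b<a$ and real $w,\tilde w$, define
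\[
Q_b(w,\tilde w)=\frac{\mu(b)\,\bigl((w^2+\tilde w^2)\cosh\chi(b)+2w\tilde w\bigr)}{2P_b(\varphi)\sinh\chi(b)},
\qquad
Q_a(w,\tilde w)=\frac{(w+\tilde w)^2}{2P_a(\varphi)J(a)} .
\]
Note that $Q_b\to Q_a$ as $b\uparrow a$.

\begin{lemma}[Jacobi fields]\label{lemjac}
\begin{enumerate}
\item[(a)] Let $s(\varphi)<b\le a$. For all $w,\tilde w\in\R$, equation \eqref{jacobi} has exactly one solution with $Y(\varphi)=w$ and $Y(\varphi+\pi)=\tilde w$, and
\[
\frac12\bigl[YY'\bigr]_\varphi^{\varphi+\pi}=\frac{P_b'(\varphi)}{4P_b(\varphi)}\,(\tilde w^2-w^2)-Q_b(w,\tilde w).
\]
\item[(b)] If $b=c$, every solution with $Y(\pi/2)=0$ satisfies $Y'(0)=\kappa Y(0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
First let $c<b<a$, drop $b$ from the notation, and define $\vartheta\in(0,\pi/2)$ by $s(\vartheta)=b$. Put
\[
Y_\pm(t)=\sin(\vartheta\mp t)\exp\Bigl(\pm\mu\int_0^t\frac{\D\tau}{b+s(\tau)}\Bigr).
\]
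We have
\[
P=(a^2-c^2)\sin(\vartheta-t)\sin(\vartheta+t),\qquad
\frac{2\mu b}{P}=\cot(\vartheta-t)+\cot(\vartheta+t),\qquad
\frac1{b+s}=\frac{b-s}{P}.
\]
Where $P\ne0$, these identities give
\begin{equation}\label{logder}
\frac{Y_\pm'}{Y_\pm}=\frac{P'\mp2\mu}{2P},\qquad\text{and hence}\qquad
\frac{Y_\pm''}{Y_\pm}=\frac{2PP''-P'^2+4\mu^2}{4P^2}.
\end{equation}
Now $P'^2=4(a^2+c^2-s^2-a^2c^2/s^2)$, $P''=2(1-a^2c^2/s^4)$ and $\mu^2=a^2+c^2-b^2-a^2c^2/b^2$. The last numerator in \eqref{logder} therefore equals $-4a^2c^2P^2/(b^2s^4)$, and $Y_\pm$ solve \eqref{jacobi}. Moreover, $Y_\pm(t+\pi)=-\ee^{\pm\chi}Y_\pm(t)$.

Let $P(\varphi)>0$, and write $y_\pm=Y_\pm/Y_\pm(\varphi)$. The solution with $Y(\varphi)=0$ and $Y'(\varphi)=1$ is $P(\varphi)(y_--y_+)/(2\mu)$. Its value at $\varphi+\pi$ is
\begin{equation}\label{nonconj}
P(\varphi)\,\frac{\sinh\chi}{\mu}>0 .
\end{equation}
So the boundary value problem has a unique solution, namely $Y=\lambda_+y_++\lambda_-y_-$ with $\lambda_\pm=\mp(\tilde w+w\ee^{\mp\chi})/(2\sinh\chi)$. From \eqref{logder} and the $\pi$-periodicity of $P$,
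\[
\bigl[YY'\bigr]_\varphi^{\varphi+\pi}=\frac{P'(\varphi)}{2P(\varphi)}(\tilde w^2-w^2)-\frac{2\mu\sinh\chi}{P(\varphi)}\bigl(\lambda_+^2\ee^{\chi}+\lambda_-^2\ee^{-\chi}\bigr).
\]
Inserting $\lambda_\pm$ yields (a) for $b<a$. As $b\uparrow a$, the value \eqref{nonconj} tends to $P_a(\varphi)J(a)>0$. Since solutions of \eqref{jacobi} depend continuously on $b$, part (a) follows for $b=a$.

For (b), observe that $Y=\ee^{-\chi/2}Y_++\ee^{\chi/2}Y_-$ vanishes at $\pi/2$ and satisfies
\[
\frac{Y'(0)}{Y(0)}=\frac{\mu\tanh(\chi/2)}{b^2-c^2}\longrightarrow\kappa\qquad\text{as }b\downarrow c .
\]
Hence, for $b=c$, the solution with $Y(0)=1$ and $Y'(0)=\kappa$ vanishes at $\pi/2$. Every other solution vanishing there is a multiple of it.
\end{proof}

For a regular point $p=p(e,\varphi)$, define
\[
G_p=\frac{\|v\|^2}{2P_a(\varphi)J(a)}+\sum_{j=k+1}^{d-\ell}Q_{a_j}(w_j,\tilde w_j)+H,
\]
where
\[
H=\begin{cases}|z-R|,&\ell=1,\\[1mm]
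\displaystyle\max_{h\in\Sp^{\ell-1}}\bigl\{\langle z,h\rangle+\kappa\bigl(\|u\|^2-\langle u,h\rangle^2\bigr)\bigr\},&\ell\ge2,\end{cases}
\]
and
\[
R=\frac{P_a'(\varphi)}{4P_a(\varphi)}\|v\|^2+\sum_{j=k+1}^{d-\ell}\frac{P_{a_j}'(\varphi)}{4P_{a_j}(\varphi)}(\tilde w_j^2-w_j^2).
\]
All terms of $G_p$ are nonnegative, and $H\ge\|z\|$ if $\ell\ge2$.

\begin{lemma}[Local expansion]\label{lemexp}
For $x,y$ as in \eqref{coord},
\[
D-\varrho(x,y)=G_p+O(\delta^3+\delta\|z\|)\qquad\text{as }\delta\to0,
\]
uniformly for $p$ in compact sets of regular points.
\end{lemma}

\begin{proof}
For small $\delta$, the hypersurface $\Sigma_p=\{q\in S:\langle A^{-1}q,A^{-1}p\rangle=0\}$ separates $x$ from $y$. Hence
\[
\varrho(x,y)=\min_{q\in\Sigma_p}\Phi,\qquad\Phi=\varrho(x,q)+\varrho(q,y).
\]
The path $\gamma_h$ meets $\Sigma_p$ in a single point $q_h$, reached after a parameter interval of length $\pi/2$. By Lemma~\ref{lempaths}, the points $q_h$ are the only minimizers if $\delta=0$. By compactness, for small $\delta$ it suffices to minimize over the points
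\[
q=\sqrt{1-\|A^{-1}\zeta\|^2}\;q_h+\zeta,
\]
where $h\in U$ is a unit vector and $\zeta$ ranges over an arbitrarily small fixed ball in $V\oplus\R^m$.

Since $q_h$ is an interior point of a shortest path from $p$ to $-p$, it is not a cut point of $p$ or $-p$. So $\Phi$ is smooth near $(p,q_h,-p)$. Fix $h$, and apply the first and second variation formulas to the two pieces of $\gamma_h$. The boundary terms containing accelerations vanish at $\pm p$, because \eqref{coord} uses the exponential map, and they cancel at $q_h$. We obtain, uniformly in $p$ and $h$,
\[
\Phi=D-\langle z,h\rangle+\tfrac12I(Y,Y)+O\bigl((\delta+\|\zeta\|)^3\bigr).
\]
Here $Y$ is the normal field along $\gamma_h$ that is a Jacobi field on each piece and equals $\zeta$ at $q_h$. Its values at $p$ and $-p$ are the components of $w+u$ and $v+\tilde w+z-u$ orthogonal to $h$. The index form $I(Y,Y)$ is the sum of the increments of $\langle Y,Y'\rangle$ over the two pieces. After an isometry, $\gamma_h$ is half of $\gamma$, and $I$ splits into a sum over the components of $Y$.

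Consider a component in $V\oplus\R^m$. Its semi-axis exceeds $s(\varphi)$. The coefficient of $\zeta_i^2$ in $I$ is nonnegative, because $\gamma_h$ is a shortest path. Up to sign, it is the jump of the derivative at $q_h$ of the broken solution of \eqref{jacobi} with values $0,1,0$ at $p,q_h,-p$. By the uniqueness in Lemma~\ref{lemjac}(a), it is not zero. Thus $I$ is uniformly positive definite in $\zeta$. The minima of $\Phi$ and of $I$ over $\zeta$ are therefore attained at points with $\|\zeta\|=O(\delta)$, and
\[
\varrho(x,y)=\min_h\Bigl\{D-\langle z,h\rangle+\tfrac12\min_\zeta I(Y,Y)\Bigr\}+O(\delta^3).
\]

At the minimum of $I$, the components in $V\oplus\R^m$ have no break. If $\ell=1$ and $h=1$, Lemma~\ref{lemjac}(a) shows that they contribute $R-(G_p-H)$ to $I/2$. For $h=-1$, the reflection $t\mapsto-t$ changes the sign of $P_b'$, and they contribute $-R-(G_p-H)$. This settles the case $\ell=1$.

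If $\ell\ge2$, then $\varphi=0$ and $P_b'(0)=0$, so these components contribute $-(G_p-H)$. The remaining components lie in $U\cap h^\perp$ and vanish at $q_h$. Let $\pi_h$ be the projection onto this space. By Lemma~\ref{lemjac}(b) and the symmetry $t\mapsto\pi-t$, they contribute
\[
-\frac\kappa2\bigl(\|\pi_hu\|^2+\|\pi_h(z-u)\|^2\bigr)=-\kappa\bigl(\|u\|^2-\langle u,h\rangle^2\bigr)+O(\delta\|z\|),
\]
and the lemma follows.
\end{proof}

\subsection{Localization}\label{subsecloc}

We next bound $\varrho(x,y)$ from above by moving along a plane section through $x$ and $y$ that is parallel to the last axis. This confines nearly diametral pairs to a neighbourhood of $S_0$. For $\ell=1$ it also controls the points with $|\varphi|=\varphi_0$, where Lemma~\ref{lemexp} does not apply. From now on, $W_{ij}=D-\varrho(X_i,X_j)$.

\begin{lemma}[Localization]\label{lemloc}
\begin{enumerate}
\item[(a)] We have $\varrho\le D$ on $S\times S$. If $\varepsilon\ge0$ and $\varrho(x,y)\ge D-\varepsilon$, then $\|x+y\|\le C\sqrt\varepsilon$ and $\varrho(x,S_0)\le C\sqrt\varepsilon$.
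\item[(b)] Let $\ell=1$, $\eta>0$ and $E_\eta=\{x\in S:\bigl||x_d|/c-\sin\varphi_0\bigr|\le\eta\}$. Then
\[
\limsup_{\varepsilon\downarrow0}\ \varepsilon^{-\alpha}\,\PP(W_{12}\le\varepsilon,\ X_1\in E_\eta)\le C\sqrt\eta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Project $A^{-1}x$ and $A^{-1}y$ onto the first $d-1$ coordinates. Let $q+\R\theta$ be a line through both projections, where $\theta\in\Sp^{d-2}$, $q\perp\theta$ and $\|q\|<1$. With $r=\sqrt{1-\|q\|^2}$, there are $\psi,\tau\in[-\pi,\pi]$ such that
\begin{equation}\label{bp}
A^{-1}x=(q+r\cos\psi\;\theta,\ r\sin\psi),\qquad
A^{-1}y=(q-r\cos(\psi+\tau)\,\theta,\ -r\sin(\psi+\tau)).
\end{equation}
Put $b=\|A(\theta,0)\|\in[c,a]$ and $L(b)=\int_0^\pi(b^2\sin^2t+c^2\cos^2t)^{1/2}\,\D t$. The ellipse $t\mapsto A(q+r\cos t\;\theta,r\sin t)$ lies on $S$, has half perimeter $rL(b)$, and has speed at least $rc$. Hence $\varrho(x,y)\le rL(b)-rc|\tau|$, that is,
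\[
D-\varrho(x,y)\ge(1-r)D+r\bigl(L(a)-L(b)+c|\tau|\bigr).
\]
The derivative of $L$ is bounded away from zero on $[c,a]$, and $a^2-b^2=\sum_{i<d}(a^2-a_i^2)\theta_i^2$. Treating the cases $r\le1/2$ and $r>1/2$ separately, we find
\begin{equation}\label{locbound}
\|q\|^2+\sum_{k<i<d}\theta_i^2+|\tau|\le C\,(D-\varrho(x,y)).
\end{equation}
In particular, $\varrho\le D$. If $\varrho(x,y)\ge D-\varepsilon$, then \eqref{bp} and \eqref{locbound} give $\|x+y\|\le C\sqrt\varepsilon$ and $|x_i|\le C\sqrt\varepsilon$ for $k<i<d$. If $\ell\ge2$, interchanging the last two axes yields the same bound for $x_d$.

(b) On each hemisphere $\{\pm\xi_d>0\}$, the measure $\sigma_{d-1}$ is $\D\xi_1\cdots\D\xi_{d-1}/|\xi_d|$. By the Blaschke--Petkantschin formula \cite[Theorem~7.2.7]{sw08}, Lebesgue measure for a pair of points $q+t\theta$, $q+\tilde t\theta$ in $\R^{d-1}$ is $\frac12|t-\tilde t|^{d-2}\,\D t\,\D\tilde t\,\D q\,\sigma_{d-2}(\D\theta)$. The substitutions $t=r\cos\psi$ and $\tilde t=-r\cos(\psi+\tau)$ cancel the two factors $1/|\xi_d|$. In the coordinates \eqref{bp}, the pair $(X_1,X_2)$ therefore has a bounded density with respect to $\D\psi\,\D\tau\,\D q\,\sigma_{d-2}(\D\theta)$.

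On the event in question, \eqref{locbound} confines $\tau$, $q$ and $\theta$ to sets of measure $O(\varepsilon)$, $O(\varepsilon^{(d-2)/2})$ and $O(\varepsilon^{m/2})$. Since $r=1-O(\varepsilon)$, the angle $\psi$ lies in a set of measure $O(\sqrt{\eta+\varepsilon})$. It remains to note that $1+(d-2)/2+m/2=\alpha$.
\end{proof}

Lemma~\ref{lempaths}, Lemma~\ref{lemloc}(a) with $\varepsilon=0$ and the continuity of $\varrho$ prove the first statement of Theorem~\ref{thm:main}. Furthermore, let $\varrho(x,y)\ge D-\varepsilon$ with $\varepsilon$ small, and let the foot point $p$ of $x$ lie in a fixed compact set of regular points. Then
\begin{equation}\label{scales}
\delta\le C\sqrt\varepsilon\qquad\text{and}\qquad\|z\|\le C\varepsilon,
\end{equation}
with $C$ depending on that set. The first bound is Lemma~\ref{lemloc}(a). The second follows from the first and Lemma~\ref{lemexp}, because $G_p\ge\|z\|-C\delta^2$.

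\subsection{The two-point tail}\label{subsectp}

\begin{lemma}[Sharp two-point tail]\label{lemtwop}
For each continuous function $\Psi$ on $S$,
\[
\lim_{\varepsilon\downarrow0}\varepsilon^{-\alpha}\,\BE\bigl[\Psi(X_1)\mathbf 1\{W_{12}\le\varepsilon\}\bigr]
=\frac1{\Gamma(\alpha+1)}\int\Psi(x)f(x)f(-x)\,\nu(\D x).
\]
\end{lemma}

\begin{proof}
If $\ell=1$, a partition of unity splits $\Psi$ into three functions, with supports contained in $\{|x_d|<c\sin\varphi_0\}$, in $E_\eta$ and in $\{|x_d|>c\sin\varphi_0\}$. The support of the third is compact and disjoint from $\mathcal B$, so it contributes nothing for small $\varepsilon$. The contribution of the second to either side is negligible as $\eta\downarrow0$, by Lemma~\ref{lemloc}(b) and since $\nu(E_\eta)\to0$. For every $\ell$ we may thus assume that only foot points $p$ in a compact set of regular points occur.

Let $\D p$ denote the volume element of $S_0$. With respect to $\D p$ and Lebesgue measure in the other coordinates of \eqref{coord}, the density of $(X_1,X_2)$ is $f(p)f(-p)+o(1)$ as $\delta\to0$. Multiply $z$ by $\varepsilon$ and $v,w,\tilde w,u$ by $\sqrt\varepsilon$, where $u$ is absent if $\ell=1$. This multiplies $G_p$ by $\varepsilon$. It multiplies Lebesgue measure by $\varepsilon^\alpha$, since
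\[
\alpha=1+\frac{k-1+2m}2\quad(\ell=1),\qquad\alpha=\ell+\frac{k-1+2m+\ell}2\quad(\ell\ge2).
\]
Hence $\operatorname{Vol}\{G_p\le t\}=t^\alpha\operatorname{Vol}\{G_p\le1\}$, and so
\[
\operatorname{Vol}\{G_p\le1\}=\frac1{\Gamma(\alpha+1)}\int\ee^{-G_p}.
\]
The integral is evaluated below and is finite, which implies that $\{G_p=1\}$ is a null set. By \eqref{scales}, the rescaled variables stay in a bounded set on the event $\{W_{12}\le\varepsilon\}$. On bounded sets, $(D-\varrho)/\varepsilon$ converges uniformly to $G_p$ by Lemma~\ref{lemexp}. By dominated convergence, the limit in the lemma equals
\begin{equation}\label{limit}
\frac1{\Gamma(\alpha+1)}\int_{\mathcal B}\Psi(p)f(p)f(-p)\Bigl(\int\ee^{-G_p}\Bigr)\D p .
\end{equation}

For $b<a$, the matrix of $Q_b$ is positive definite with determinant $\mu(b)^2/(4P_b(\varphi)^2)$. Therefore
\begin{equation}\label{gauss}
\int\ee^{-(G_p-H)}\,\D v\,\D w\,\D\tilde w
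=\bigl(2\pi P_a(\varphi)J(a)\bigr)^{(k-1)/2}\prod_{j=k+1}^{d-\ell}\frac{2\pi P_{a_j}(\varphi)}{\mu(a_j)}
=\frac{g(\varphi)}{(a\cos\varphi)^{k-1}} .
\end{equation}
If $\ell=1$, then $\int\ee^{-H}\D z=2$ and $\D p=(a\cos\varphi)^{k-1}s(\varphi)\,\D\varphi\,\sigma_{k-1}(\D e)$, which gives the claim.

Let $\ell\ge2$. Fix $u$, and put $B=2\kappa uu^\top$. For $z\notin\R u$, the function $\lambda\mapsto\|(\lambda+B)^{-1}z\|$ decreases strictly from $\infty$ to $0$ on $(0,\infty)$. So almost every $z$ has a unique representation
\[
z=(\lambda+B)h,\qquad\lambda>0,\quad h\in\Sp^{\ell-1}.
\]
For any unit vector $\tilde h$,
\[
\langle z,\tilde h\rangle-\kappa\langle u,\tilde h\rangle^2
=\langle z,h\rangle-\kappa\langle u,h\rangle^2-\tfrac12\bigl\langle(\lambda+B)(\tilde h-h),\tilde h-h\bigr\rangle .
\]
The maximum defining $H$ is thus attained at $h$, and
\[
H=\lambda+\kappa\|\pi_hu\|^2+2\kappa\langle u,h\rangle^2 .
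\]
The Jacobian of $(\lambda,h)\mapsto z$ is the determinant of $\pi_h(\lambda+B)$ on $h^\perp$, which is $\lambda^{\ell-2}(\lambda+2\kappa\|\pi_hu\|^2)$. After this substitution, the integral over $u$ is Gaussian, and we get
\begin{align*}
\iint\ee^{-H}\,\D z\,\D u
&=\sigma_{\ell-1}(\Sp^{\ell-1})\,\frac{(\pi/\kappa)^{\ell/2}}{\sqrt2}\int_0^\infty\lambda^{\ell-2}(\lambda+\ell-1)\,\ee^{-\lambda}\,\D\lambda\\
&=\sqrt2\,(\ell-1)!\;\sigma_{\ell-1}(\Sp^{\ell-1})\,(\pi/\kappa)^{\ell/2}.
\end{align*}
Since $\D p=a^{k-1}\sigma_{k-1}(\D e)$, the claim follows from \eqref{limit} and \eqref{gauss}.
\end{proof}

\subsection{Poisson approximation}\label{subsecpoiss}

To deal with two nearly diametral pairs that have a point in common, we bound the volume of $F_\varepsilon(x)$. The first lemma is stated for general manifolds, as it is needed again in Section~\ref{secopt}. We fix $r_0>0$ such that $10r_0$ is smaller than the injectivity radius. Recall that the gradient of $\varrho(x,\cdot)$ has length one almost everywhere. In particular, the level sets of this function have volume zero.

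\begin{lemma}\label{lemthin}
On a compact connected smooth Riemannian manifold of dimension $N\ge2$ without boundary, suppose that $F_\varepsilon(x)$ has diameter $O(\sqrt\varepsilon)$, uniformly in $x$. Then $F_\varepsilon(x)$ has volume $O(\varepsilon^{(N+1)/2})$, uniformly in $x$.
\end{lemma}

\begin{proof}
Let $\varepsilon$ be small and $y_0\in F_\varepsilon(x)$. In normal coordinates at $y_0$, the set $F_\varepsilon(x)$ lies in the interior of a cube of side $O(\sqrt\varepsilon)$. On this cube,
\[
\phi(y):=\varrho(x,y)=\min\{\varrho(x,q)+\varrho(q,y):\varrho(y_0,q)=r_0\}
\]
is a minimum of functions whose first and second derivatives are uniformly bounded. On each segment through the cube parallel to the $i$th axis, $\phi-Cy_i^2$ is therefore concave with bounded slope, and $\partial_i\phi$ has total variation at most $C$.

The function $\phi_+=\max(\phi-D+\varepsilon,0)$ takes values in $[0,\varepsilon]$ and vanishes at both ends of the segment. Integration by parts gives
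\[
\int(\partial_i\phi_+)^2\,\D y_i=\int\partial_i\phi_+\,\partial_i\phi\,\D y_i=-\int\phi_+\,\D(\partial_i\phi)\le C\varepsilon .
\]
Integrating over the other coordinates and summing over $i$, we obtain $\int\|\nabla\phi_+\|^2\le C\varepsilon^{1+(N-1)/2}$. Since $\|\nabla\phi_+\|=1$ almost everywhere on $F_\varepsilon(x)$, the lemma follows.
\end{proof}

\begin{lemma}\label{lemshared}
Let $\beta=(d+\ell-1)/2$. Then $2\beta>\alpha$, and
\[
\PP(W_{12}\le\varepsilon,\ W_{13}\le\varepsilon)=O(\varepsilon^{\alpha+\beta})\qquad\text{as }\varepsilon\downarrow0 .
\]
\end{lemma}

\begin{proof}
The difference $2\beta-\alpha$ equals $(k+1)/2$ if $\ell=1$, and $(k+\ell-1)/2$ if $\ell\ge2$. By conditioning on $X_1$ and using Lemma~\ref{lemtwop}, it is enough to show that $F_\varepsilon(x)$ has volume $O(\varepsilon^\beta)$, uniformly in $x$. For $\ell=1$ this follows from Lemmas~\ref{lemloc}(a) and~\ref{lemthin}. For $\ell\ge2$, all points of $S_0$ are regular, and $x$ determines $p$, $w$ and $u$. By \eqref{scales}, the coordinates $(v,\tilde w,z)$ of the points of $F_\varepsilon(x)$ lie in a set of volume $O(\varepsilon^{(k-1+m)/2+\ell})=O(\varepsilon^\beta)$.
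\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The diametral pairs were identified in Subsection~\ref{subsecloc}. Consider the point process
\[
\Pi_n=\sum_{1\le i<j\le n}\delta_{(n^{2/\alpha}W_{ij},\,X_i)}
\]
on $[0,\infty)\times S$. By Lemma~\ref{lemtwop}, its intensity measure converges vaguely to
\[
\Lambda(\D t,\D x)=\frac K2\,\alpha t^{\alpha-1}\,\D t\;\PP(Z\in\D x).
\]
Let $E\subset[0,t]\times S$ be a Borel set with $\Lambda(\partial E)=0$, and put $\varepsilon_n=tn^{-2/\alpha}$. Then $\BE\,\Pi_n(E)\to\Lambda(E)$. The variable $\Pi_n(E)$ is a sum of indicators indexed by pairs, and each of them is independent of the family of those whose pairs are disjoint from its own. By Theorem~1 of Arratia, Goldstein and Gordon \cite{agg}, its total variation distance from the Poisson law with the same mean is at most
\[
Cn^3\bigl(\PP(W_{12}\le\varepsilon_n)^2+\PP(W_{12}\le\varepsilon_n,W_{13}\le\varepsilon_n)\bigr)=O(n^{-1})+O(n^{1-2\beta/\alpha}).
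\]
This tends to zero by Lemma~\ref{lemshared}. Thus the means and the void probabilities of all such sets $E$ converge to those of a Poisson process $\Pi$ with the diffuse intensity measure $\Lambda$. By Kallenberg's criterion \cite[Proposition~3.22]{re87}, $\Pi_n$ converges in distribution to $\Pi$.

Since $S$ is compact, the atom with the smallest first coordinate is a functional that is almost surely continuous at $\Pi$. For $\Pi_n$ this atom is $(n^{2/\alpha}(D-M_n),Z_n)$. For $\Pi$ it is distributed as $(T,Z)$, because $\Lambda$ is a product measure.
\end{proof}

\section{Proof of the optimality of the rate $n^{4/3}$}\label{secopt}

Let $\mathcal M$ be as in Theorem~\ref{thm:opt}. After rescaling the metric, we may assume that the curvature is at least $-1$. We choose $r_0$ as in Subsection~\ref{subsecpoiss}. The next lemma is proved by an exchange argument of the kind used in Mather's crossing lemma \cite{ma91}.

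\begin{lemma}[Crossing paths]\label{lemcross}
Let $\gamma_i:[0,L_i]\to\mathcal M$, $i=1,2$, be shortest paths with unit speed such that $\varrho(\gamma_1(0),\gamma_2(0))\le\eta$ and $|L_1-L_2|\le\eta$. If $\gamma_1(t_1)=\gamma_2(t_2)$ for some $t_1,t_2\ge2r_0$, then $\varrho(\gamma_1(L_1),\gamma_2(L_2))\le C\eta$.
\end{lemma}

\begin{proof}
We may assume $\eta\le r_0/4$. The triangle inequality gives $|t_1-t_2|\le\eta$. Put
\[
t_-=\min(t_1,t_2),\quad t_+=\min(L_1-t_1,L_2-t_2),\quad\tau=\min(t_+,r_0),\quad\theta=\|\dot\gamma_1(t_1)-\dot\gamma_2(t_2)\|,
\]
and let $c_i(t)=\gamma_i(t_i+t)$ for $-t_-\le t\le t_+$. Since the exponential map is Lipschitz on bounded sets, $\varrho(c_1(t),c_2(t))\le C|t|\theta$. As $t_+\le C\tau$, the endpoints of $\gamma_1$ and $\gamma_2$ have distance at most $C\tau\theta+2\eta$. It remains to show that $\tau\theta\le C\eta$.

Let $x_i=c_i(-t_-)$ and $p_i=c_i(r_0-t_-)$. Then $\varrho(x_1,x_2)\le2\eta$ and $\varrho(p_1,p_2)\le C\theta$. On the set $\{r_0/2\le\varrho\le2r_0\}$, the distance agrees with a smooth function on $\mathcal M\times\mathcal M$. Integrating the mixed second derivative of this function along shortest paths from $x_1$ to $x_2$ and from $p_1$ to $p_2$ gives
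\begin{equation}\label{cost}
\varrho(x_1,p_2)+\varrho(x_2,p_1)-2r_0\le C\eta\theta .
\end{equation}
Next let $\{i,j\}=\{1,2\}$. By Toponogov's hinge theorem and the hyperbolic law of cosines,
\[
\cosh\varrho(c_j(-\tau),c_i(\tau))\le\cosh2\tau-\frac{\theta^2}2\sinh^2\tau .
\]
With the mean value theorem, this yields
\begin{equation}\label{gain}
\varrho(c_j(-\tau),c_i(\tau))\le2\tau-\frac{\theta^2}4\tanh\tau .
\end{equation}
Since $c_i$ is a shortest path,
\[
t_-+\tau=\varrho(x_i,c_i(\tau))\le\varrho(x_i,p_j)+(t_--r_0-\tau)+\varrho(c_j(-\tau),c_i(\tau)).
\]
Adding these inequalities for $i=1,2$ and inserting \eqref{cost} and \eqref{gain}, we obtain $\theta^2\tanh\tau\le C\eta\theta$. Hence $\tau\theta\le C\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
It suffices to consider small $\varepsilon$. Put $\eta=\sqrt\varepsilon$, and let $y_1,y_2\in F_\varepsilon(x)$. By an \emph{$i$-path} we mean a shortest path that starts within distance $\eta$ of $x$ and ends at $y_i$. Its length lies in $[D-2\eta,D]$. Let $\Sigma$ be the geodesic circle of radius $3r_0$ about $x$, identified with the unit circle of $T_x\mathcal M$ by $\omega\mapsto\exp_x(3r_0\omega)$. Let $\Omega_i\subset\Sigma$ be the set of points at which $i$-paths meet $\Sigma$ for the last time.

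We first show that $\Omega_i$ is spread out. Given a unit vector $\omega_0$, take an $i$-path from $\tilde x=\exp_x(\eta\omega_0)$, and let $q=\exp_x(3r_0\omega)$ be its last point on $\Sigma$. By Taylor's formula and the triangle inequality,
\[
D\ge\varrho(\tilde x,q)+\varrho(q,y_i)\ge\bigl(3r_0-\eta\langle\omega,\omega_0\rangle-C\eta^2\bigr)+\bigl(D-\eta^2-3r_0\bigr).
\]
Thus $\langle\omega,\omega_0\rangle\ge-C\eta$. Hence there is a constant $C_1$ such that
\begin{equation}\label{spread}
\text{every arc of angle greater than $\pi+C_1\eta$ meets both $\Omega_1$ and $\Omega_2$.}
\end{equation}

The endpoint of an $i$-path is a smooth function of its starting point, its last point on $\Sigma$ and its length. Therefore $\varrho(y_1,y_2)\le C(\eta+\|\omega_1-\omega_2\|)$ for all $\omega_1\in\Omega_1$ and $\omega_2\in\Omega_2$. If $\Omega_1$ and $\Omega_2$ have angular distance at most $2C_1\eta$, it follows that $\varrho(y_1,y_2)\le C\eta$.

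Suppose that their angular distance exceeds $2C_1\eta$. Choose $\omega_2\in\Omega_2$, and let $I$ be the smallest closed arc in $\Sigma\setminus\{\omega_2\}$ that contains $\Omega_1$. By \eqref{spread}, the angle of $I$ is at least $\pi-C_1\eta$. By \eqref{spread} again, the arc obtained by extending $I$ by $2C_1\eta$ at both ends contains a point $\tilde\omega_2\in\Omega_2$. The endpoints of $I$ belong to the closure of $\Omega_1$, so $\tilde\omega_2$ must lie in the interior of $I$. Consequently, there are $\omega_1,\tilde\omega_1\in\Omega_1$ that separate $\omega_2$ from $\tilde\omega_2$ on $\Sigma$.

The final pieces of two $i$-paths form a curve from $\omega_i$ through $y_i$ to $\tilde\omega_i$ in the set $\{\varrho(x,\cdot)\ge3r_0\}$. Since $\mathcal M$ is a sphere, this set is a closed topological disc with boundary $\Sigma$. The curves for $i=1$ and $i=2$ must therefore intersect. So a $1$-path meets a $2$-path at distance at least $3r_0-\eta\ge2r_0$ from their starting points. Lemma~\ref{lemcross}, applied with $2\eta$, gives $\varrho(y_1,y_2)\le C\eta$ in this case too.

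We have shown that $F_\varepsilon(x)$ has diameter at most $C\sqrt\varepsilon$. The bound on its area follows from Lemma~\ref{lemthin}. Finally,
\[
\PP(D-M_n\le\varepsilon)\le\binom n2\,C\,\|f\|_\infty\,\varepsilon^{3/2},
\]
and we take $\varepsilon=tn^{-4/3}$.
\end{proof}

\section{Remarks and open problems}

\begin{remark}
Let $d=3$, and let the points be uniformly distributed on $S$, whose area we denote by $|S|$. Theorem~\ref{thm:main} gives the following values.
\[
\renewcommand{\arraystretch}{2.3}
\begin{array}{c|c|c|c}
\text{semi-axes}&\mathcal B&n^{2/\alpha}&|S|^2K\\ \hline
a=a_2>c&S&n^{4/3}&\displaystyle\frac{16\pi a}3\sqrt{2(a^2-c^2)J(a)}\int_{-\pi/2}^{\pi/2}s(\varphi)\cos^2\varphi\,\D\varphi\\
a>a_2>c&\text{two arcs}&n&\displaystyle\frac{4\pi}{\mu(a_2)}\int_{-\varphi_0}^{\varphi_0}\bigl(a_2^2-s(\varphi)^2\bigr)s(\varphi)\,\D\varphi\\
a>a_2=c&\text{two poles}&n^{2/3}&\displaystyle\frac{2\sqrt2\,\pi^2}{3\kappa}
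\end{array}
\]
In the first two cases, the integrand is proportional to the limiting density of the latitude $\varphi$ of the farthest pair. On a triaxial ellipsoid the arcs end at the four umbilics, and this density vanishes there. On an oblate ellipsoid all latitudes occur, whereas the Euclidean farthest pair approaches the equator. The first row, together with Lemma~\ref{lemexp}, shows that none of the exponents in Theorem~\ref{thm:opt} can be improved.
\end{remark}

\begin{remark}
In \cite{hj26}, the assumption $k\ge2$ is what makes pairs with a common point negligible. No such assumption is needed here. The reason is that each diametral pair is joined by several shortest paths, so the deficit grows linearly in $z$. If $k=1$ and $\ell\ge2$, the two points of a nearly diametral pair may each lie at a distance of order $\sqrt\varepsilon$ from the poles, but their last $\ell$ coordinates must be opposite up to an error of order $\varepsilon$. A sample point that has one such partner is therefore unlikely to have a second.
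\end{remark}

\begin{remark}
Theorem~\ref{thm:opt} does not hold for all closed surfaces. For uniform points on the real projective plane of curvature one, $\PP(X_2\in F_\varepsilon(x))=\sin\varepsilon$ for all $x$ and $\varepsilon\le\pi/2$. The Poisson approximation of Subsection~\ref{subsecpoiss} then gives the normalization $n^2$.
\end{remark}

Two problems remain open. The smallest exponent in Theorem~\ref{thm:main} is $\alpha=d/2$, attained for $k=d-1$. We do not know whether $n^{4/d}$ is the fastest possible normalization on smooth closed convex hypersurfaces in $\R^d$ when $d\ge4$. By Lemma~\ref{lemthin}, it would suffice to prove that $F_\varepsilon(x)$ has diameter $O(\sqrt\varepsilon)$, but our argument for this bound is two-dimensional.

The second problem concerns nearly spherical ellipsoids. On an oblate ellipsoid in $\R^3$ with $a=1$, the two-point tail $K\varepsilon^{3/2}$ is comparable with the spherical tail $\varepsilon^2/4$ when $\varepsilon$ is of order $1-c$. This suggests a transition between the two limit laws when $n(1-c)$ tends to a positive constant. For the flattening of the Earth, that is the range of samples of a few hundred points.

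\end{document}
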